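# Gauss–Seidel versus Jacobi in inertial-relaxed splitting with scalar steps: the sharp exponents 3/2 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, on one and the same convex problem, the Gauss–Seidel (Form II) and Jacobi versions of the inertial-relaxed splitting of Oré, Mahey and Ocaña. Each version receives its best admissible constant scalar steps, inertia and relaxation. Speed is measured by the number of iterations needed to halve, locally, the distance to the primal-dual solutions. For the variants of PD3O, if the sequential version needs $N$ iterations, the parallel one needs $O(N^{3/2})$; if the parallel version needs $N$, the sequential one needs $O(N^2)$. With a general coupling subspace and three free steps, the two exponents are exchanged. We construct quadratic programs that attain each of the four bounds. These lower bounds persist in any bounded enlargement of the region of steps and relaxation, for every inertial parameter in $[0,1]$.

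**Keywords** Operator splitting methods, Convex composite optimization, Lower bounds.

## 1 Introduction

Our subject is the relative speed of two splitting methods for the finite-dimensional model

$$\text{Minimize } f(x)+g(z)+h(x)\quad\text{subject to}\quad Ax+Bz=0. \tag{1}$$

Here $f$ and $g$ are proper, convex and lsc, and $h$ is convex with a $(1/\beta)$-Lipschitz gradient. For $w=(x,z,y)$ put

$$L(w)=\big(\partial f(x)+A^ty,\ \partial g(z)+B^ty,\ -Ax-Bz\big),\qquad \mathcal L(w)=L(w)+(\nabla h(x),0,0).$$

We assume that $S=\mathcal L^{-1}(0)$ is nonempty and fix $w^*\in S$.

Oré, Mahey and Ocaña [10] derived sequential and parallel averaged maps for (1). With the scaling matrices (50) and (51) of [10], all subproblems are ordinary proximal steps, and the maps $w\mapsto w^+$ depend on three positive steps $(\tau,\mu,\sigma)$.

▶ **Gauss–Seidel map $\mathsf G$ (MIRPD, Form II).**

$$\begin{cases} z^+=\operatorname{prox}_{\mu g}\big(z-\mu B^t(y+\sigma(Ax+Bz))\big)\\ y^+=y+\sigma(Ax+Bz^+)\\ \xi=x-\tau A^t(y^+-y)\\ x^+=\operatorname{prox}_{\tau f}\big(\xi-\tau A^ty^+-\tau\nabla h(\xi)\big)\end{cases}$$

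▶ **Jacobi map $\mathsf J$ (MIRPD, Jacobi version).**

$$\begin{cases} z^+=\operatorname{prox}_{\mu g}\big(z-\mu B^t(y+\sigma(Ax+Bz))\big)\\ \xi=x-\tau\sigma A^t(Ax+Bz)\\ x^+=\operatorname{prox}_{\tau f}\big(\xi-\tau A^ty-\tau\nabla h(\xi)\big)\\ y^+=y+\sigma(Ax^++Bz^+)\end{cases}$$

Either map $T$ is iterated from $w^{-1}=w^0$, with inertia $\lambda$ and relaxation $\rho$:

$$\hat w^k=w^k+\lambda(w^k-w^{k-1}),\qquad w^{k+1}=(1-\rho)\hat w^k+\rho\,T\hat w^k. \tag{2}$$

The iteration is *plain* if $\lambda=0$ and $\rho=1$. Set $c_{\mathsf G}=1$ and $c_{\mathsf J}=1/2$. A *tuning* $(\tau,\mu,\sigma,\lambda,\rho)$ of $T$ is *admissible* if

$$\sigma\tau\|A\|^2\le c_T,\qquad \sigma\mu\|B\|^2\le c_T,\qquad \tau<2\beta, \tag{3}$$

$$0\le\lambda<1,\qquad 0<\rho\le\Big(2-\frac{\tau}{2\beta}\Big)\frac{(1-\lambda)^2}{1-\lambda+2\lambda^2}. \tag{4}$$

This includes all the tunings of these maps allowed in [10], where the condition on $(\lambda,\rho)$ is adapted from Alves et al. [1]. We distinguish two settings.

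- In the *composite setting*, $B=-I$ and $\mu=c_T/\sigma$. The two methods are then *IRPD3O, Form II* and *IRPPD3O*, variants of Yan's *PD3O* [19] that are tested in [10]. We keep $z$ in the state of both.
- In the *general setting*, $B$ is arbitrary and the three steps are free.

The relative speed of the two versions is not settled in [10], whose experiments also suggest enlarging the parameter region. Can a good tuning, inside or outside that region, always make the parallel version comparable to the sequential one?

To make this precise, let $|\cdot|$ be the Euclidean norm. Attach to the steps the norm $\|w\|^2=|x|^2/\tau+|z|^2/\mu+|y|^2/\sigma$, and let $d(w)$ be the distance from $w$ to $S$ in that norm. An integer $N\ge1$ is a *halving time* of a tuning if, for all $w^0$ in some neighborhood of $w^*$,

$$d(w^k)\le 2^{-\lfloor k/N\rfloor}d(w^0)\qquad\text{for all }k\ge N.$$

For a given instance and setting, $N_T$ is the least halving time of an admissible tuning of $T$, with $N_T=\infty$ if there is none. We prove the following bounds for every instance, with an absolute constant $C$.

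| | Jacobi version | Gauss–Seidel version |
|---|---|---|
| Composite setting | $N_{\mathsf J}\le C\,N_{\mathsf G}^{3/2}$ | $N_{\mathsf G}\le C\,N_{\mathsf J}^{2}$ |
| General setting | $N_{\mathsf J}\le C\,N_{\mathsf G}^{2}$ | $N_{\mathsf G}\le C\,N_{\mathsf J}^{3/2}$ |

Our main result is that all four bounds are attained up to constants. The lower bounds concern the asymptotic linear rate, so they do not depend on the norm. They remain valid when the bounds on the steps and on $\rho$ are relaxed by any fixed factor and $\lambda$ ranges freely over $[0,1]$.

For linear systems the picture is different. The Stein–Rosenberg theorem [13] favors Gauss–Seidel under a sign condition, and Young [20] obtains an exact factor two for consistently ordered matrices, which include the two-block case.

For primal-dual splitting, sublinear worst-case rates are known for both orders; see Shefi and Teboulle [12] and Deng et al. [4]. Larger step regions and their limits are studied in [6, 8, 3]. Gaps between update orders that grow with the number of blocks appear in Sun and Ye [14] and Xiao et al. [18]. Tang and Zhang [15] exhibit a quadratic gap between exact and linearized *ADMM*, and Zhang and Yu [21] compare the two orders for gradient methods on bilinear games. We know of no earlier separation of the two orders, with two blocks and both methods optimally tuned, and no earlier occurrence of the exponent $3/2$ in this comparison.

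Two known ideas play an important role. The upper bound with exponent $2$ rests on the link between linear convergence and error bounds; see Luke et al. [9]. Our examples use the mechanism described by Wang and Chizat [17]: partial curvature damps a rotational mode of a saddle-point dynamics unless that mode lies in the kernel of the curvature. We show that the update order can decide whether such a mode exists, for all tunings at once.

Section 2 writes the two maps in a common form. Section 3 reduces inertial-relaxed iterations to plain ones. Section 4 proves the upper bounds (Proposition 5), and Section 5 the lower bounds (Proposition 9). Two technical lemmas are proved in the Appendix.

## 2 A common form for the two averaged maps

In Sections 2–4, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We write $\Delta w^k=w^k-w^{k-1}$. The residual $r(w)$ is the distance from $0$ to $\mathcal L(w)$ in the norm dual to $\|\cdot\|$, with $r(w)=\infty$ if $\mathcal L(w)$ is empty.

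Given steps $(\tau_0,\mu_0,\sigma_0)$, we may pass to the variables $(x/\sqrt{\tau_0},z/\sqrt{\mu_0},y/\sqrt{\sigma_0})$. This replaces $A,B,\beta$ by $\sqrt{\sigma_0\tau_0}\,A$, $\sqrt{\sigma_0\mu_0}\,B$, $\beta/\tau_0$, and the steps of either map by $(\tau/\tau_0,\mu/\mu_0,\sigma/\sigma_0)$. It preserves admissibility, $d$ and $r$. We call this *normalizing* the given steps.

Part (a) of the next lemma is the averagedness proved in [10]. We include a direct proof.

▶ **Lemma 1.** *Let $T\in\{\mathsf G,\mathsf J\}$ have steps satisfying (3), and let $F=I-T$. There is a positive semidefinite matrix $H$, whose seminorm satisfies $|w|_H\le\sqrt2\|w\|$, such that for all $w,w'$:*

*(a)* $\langle Fw-Fw',w-w'\rangle_H\ge\big(1-\frac{\tau}{4\beta}\big)|Fw-Fw'|_H^2$;

*(b)* $\|Tw-Tw'\|\le C|w-w'|_H$;

*(c)* $r(Tw)\le C\|Fw\|$ *and* $\|Fw\|\le Cr(w)$.

**Proof.** Normalize the steps, so that $\|A\|^2,\|B\|^2\le c_T$ and $\beta>1/2$. For $\mathsf G$ and $\mathsf J$ respectively, take

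$$H=\begin{pmatrix}I&0&A^t\\0&I-B^tB&0\\A&0&I\end{pmatrix},\qquad H=\begin{pmatrix}I-A^tA&-A^tB&0\\-B^tA&I-B^tB&0\\0&0&I\end{pmatrix}.$$

Then $0\preceq H\preceq2I$, and the optimality conditions of the proximal steps read

$$HFw\in L(Tw)+(\nabla h(\xi),0,0). \tag{5}$$

For a vector $u$ of the $x$-space, let $\tilde u=(u,0,0)$ for $\mathsf G$ and $\tilde u=(u,0,Au)$ for $\mathsf J$. In both cases $\langle\xi-x^+,u\rangle=\langle Fw,\tilde u\rangle_H$ and $|\tilde u|_H=|u|$. Hence $\xi-x^+$ is a linear function of $Fw$, of length at most $|Fw|_H$. With $u=\nabla h(\xi)-\nabla h(\xi')$, monotonicity of $L$ and cocoercivity of $\nabla h$ give

$$\langle Fw-Fw',Tw-Tw'\rangle_H\ge\langle u,x^+-x'^+\rangle\ge\beta|u|^2-|u|\,|Fw-Fw'|_H\ge-\frac{|Fw-Fw'|_H^2}{4\beta}.$$

This is (a).

For (b), write $Hw=(u_x,u_z,u_y)$. The argument of $\operatorname{prox}_g$ is $u_z-B^tu_y$ for both maps. For $\mathsf G$ we have $y^+=u_y+Bz^+$ and $\xi=u_x-A^ty^+$. For $\mathsf J$ we have $\xi=u_x$ and $y=u_y$. Thus $Tw$ is a $C$-Lipschitz function of $Hw$, and $|Hw|\le\sqrt2|w|_H$.

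The first inequality of (c) follows from (5) and $|\nabla h(\xi)-\nabla h(x^+)|\le2|Fw|_H$. For the second, let $e\in\mathcal L(w)$. Then

$$x=\operatorname{prox}_f(x-A^ty-\nabla h(x)+e_x),\quad z=\operatorname{prox}_g(z-B^ty+e_z),\quad Ax+Bz=-e_y.$$

Comparing with the successive lines defining $T$ shows that $z^+-z$, $\xi-x$, $x^+-x$ and $y^+-y$ are all $O(|e|)$. ◀

For any positive steps, the fixed points of either map are the points of $S$. By (a),

$$|Tw-Tw'|_H^2\le|w-w'|_H^2-\Big(1-\frac\tau{2\beta}\Big)|Fw-Fw'|_H^2.$$

Together with (b) and (c), this gives, for a plain orbit $w^k=T^kw$ and any $\bar w\in S$,

$$\|w^k-\bar w\|\le C\|w-\bar w\|,\qquad \|\Delta w^k\|\le Cr(w). \tag{6}$$

Moreover $|\Delta w^k|_H$ is nonincreasing and $\|\Delta w^{k+1}\|\le C|\Delta w^k|_H$. Therefore, if $\tau\le\beta$,

$$\sum_{k\ge1}\|\Delta w^k\|^2\le Cd(w)^2,\qquad r(w^k)+\|\Delta w^k\|\le\frac{C\,d(w)}{\sqrt k}. \tag{7}$$

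By (6), plain orbits starting close to $w^*$ stay close to it, and $d$ grows along them by at most a constant factor. So there is an absolute $\epsilon_0>0$ such that $K$ is a halving time of the plain iteration as soon as

$$d(T^Kw)\le\epsilon_0\,d(w)\quad\text{for all $w$ near }w^*. \tag{8}$$

We now put both maps in the form of an implicit step for $L$. Let $\chi=1$ for $\mathsf G$ and $\chi=0$ for $\mathsf J$.

▶ **Lemma 2.** *For a plain orbit and $k\ge1$, define $v^k=(x^{k-\chi},z^k,y^k)$ and*

$$p^k=\Big(\frac{x^{k-\chi}}\tau-A^t\Delta y^k,\ \ \frac{z^k}\mu-\chi\sigma B^tBz^k-(1-\chi)B^t\Delta y^k,\ \ \frac{y^k}\sigma\Big).$$

*Then for $k\ge2$, with $\xi^k=x^{k-\chi-1}-\tau A^t\Delta y^{k-1}$,*

$$-\Delta p^k\in L(v^k)+(\nabla h(\xi^k),0,0). \tag{9}$$

**Proof.** For both maps $\Delta y^k=\sigma(Ax^{k-\chi}+Bz^k)$, which is the third component. For both maps also $x^{k-\chi}=\operatorname{prox}_{\tau f}(\xi^k-\tau A^ty^{k-1}-\tau\nabla h(\xi^k))$, which is the first. Finally, $y^{k-1}+\sigma(Ax^{k-1}+Bz^{k-1})$ equals $y^k-\sigma B\Delta z^k$ for $\mathsf G$ and $y^k-\Delta y^k+\Delta y^{k-1}$ for $\mathsf J$. Substitution in the $z$-step gives the second component. ◀

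Up to increments of the orbit, the two expressions for $p^k$ differ only by the term $\sigma B^tBz^k$. This term produces all the separations below.

## 3 Reducing inertial-relaxed iterations to plain ones

We will compare orbits through the following variant of the estimates of Crandall and Liggett [2] and Kobayashi [7].

▶ **Lemma 3.** *Let $0<\theta\le2$ and $\delta\ge0$. In a real space with a positive semidefinite inner product, consider sequences with $|P_0-P_0'|\le\delta$ and, for all $i,j\ge1$,*

$$|\Delta P_i|,\ \ |\Delta P'_j|/\theta,\ \ |P_i-V_i|,\ \ |P'_j-V'_j|\ \le\delta,\qquad \langle\Delta P_i-\Delta P'_j/\theta,\ V_i-V'_j\rangle\le\delta^2.$$

*Then $|P_i-P'_j|^2\le10\,\delta^2\big((i-\theta j)^2+4i+1\big)$ for all $i,j\ge0$.*

The proof is in the Appendix.

▶ **Proposition 4.** *Suppose that an admissible tuning of $T$ has halving time $N$. Then, with the same steps, for all $w$ near $w^*$ and all integers $m\ge1$ and $i\ge3mN$,*

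$$d(T^iw)\le C\big(2^{-m}d(w)+\sqrt{mN}\,r(w)\big), \tag{10}$$

$$d(w)\le CN\,r(w). \tag{11}$$

**Proof.** Assume $r(w)<\infty$ and run (2) from $w$. Put $\theta=\rho/(1-\lambda)$. By (4), $\theta\le2$ and $\theta\le3(1-\lambda)$. In the variables $s^k=\frac\lambda{1-\lambda}\Delta w^k$ and $q^k=w^k+s^k$, the iteration becomes

$$\hat w^k=q^k-\lambda s^k,\qquad q^{k+1}=q^k-\theta F\hat w^k,\qquad s^{k+1}=\lambda(s^k-\theta F\hat w^k),\qquad s^0=0.$$

This recursion is nonexpansive for the seminorm $(|q|_H^2+|s|_H^2)^{1/2}$. Indeed, let $(q,s)$ be the difference of two states and $u$ the difference of the corresponding values of $F$. By Lemma 1(a), with all products taken in $H$,

$$\begin{aligned}&|q-\theta u|^2+\lambda^2|s-\theta u|^2-|q|^2-|s|^2\\ &\quad\le\Big[\theta^2(1+\lambda^2)-\theta\Big(2-\frac\tau{2\beta}\Big)\Big]|u|^2-2\theta\lambda(1+\lambda)\langle u,s\rangle-(1-\lambda^2)|s|^2\\ &\quad\le\theta\Big[\theta\,\frac{1-\lambda+2\lambda^2}{1-\lambda}-\Big(2-\frac\tau{2\beta}\Big)\Big]|u|^2\le0.\end{aligned}$$

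The second inequality maximizes over $s$, and the last one is (4).

Applied to consecutive states, nonexpansiveness gives $|F\hat w^k|_H\le\sqrt2|Fw|_H\le Cr(w)$. The recursion for $s^k$ then gives $|s^k|_H\le\frac{\theta}{1-\lambda}Cr(w)\le Cr(w)$.

Since $F$ is monotone for $H$, Lemma 3 applies with $\delta=Cr(w)$ to

$$P_i=T^iw,\quad V_i=T^{i-1}w,\quad P'_j=q^j,\quad V'_j=\hat w^{j-1}.$$

For $j=mN$ and $i_0=\lfloor\theta j\rfloor\le2mN$ we obtain $|T^{i_0}w-w^j|_H\le C\sqrt{mN}\,r(w)$, while $d(w^j)\le2^{-m}d(w)$. Apply Lemma 1(b) to $T^{i_0}w$ and the solution nearest to $w^j$. This gives (10) for $i=i_0+1$, and (6) extends it to larger $i$.

Finally, (6) gives $d(w)\le d(T^{3mN}w)+CmNr(w)$. Fixing $m$ so that $C2^{-m}\le1/2$ in (10) proves (11). ◀

## 4 Upper bounds for each version in terms of the other

From now on $\{T,U\}=\{\mathsf G,\mathsf J\}$. We set $\alpha=3/2$ if $U=\mathsf J$ in the composite setting or $U=\mathsf G$ in the general setting. In the two other cases we set $\alpha=2$.

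▶ **Proposition 5 (Upper bounds).** *In either setting, for every instance of (1) and every $w^*\in S$, we have $N_U\le CN_T^{\alpha}$. When $N_T$ is finite, a plain iteration of $U$ achieves this bound.*

**Proof.** Take an admissible tuning of $T$ with steps $(\tau,\mu,\sigma)$ and halving time $N$.

*The exponent 2.* Give $U$ the steps $(\tau/2,\ \mu c_U/c_T,\ \sigma)$. They satisfy (3), respect the setting, and have $\tau/2\le\beta$. The two norms differ by a factor at most $\sqrt2$. By (11) and (7), for $w$ near $w^*$,

$$d(U^kw)\le CN\,r(U^kw)\le CN\,d(w)/\sqrt k.$$

So (8) holds for $U$ with $K=O(N^2)$.

*The exponent 3/2.* We run $U$ with short steps until it moves slowly, and show that it then follows an orbit of $T$.

Normalize the steps of $T$, and let $d$ and $r$ refer to them. Then $\|A\|,\|B\|\le1$ and $\beta>1/2$. In the composite setting $T=\mathsf G$ has $\sigma\mu=1$, so normalization preserves the setting. Let $\ell\ge2$ be an integer and $\theta=1/\ell$. Give $U$ the steps

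$$(\theta,\theta,\theta)\ \text{ in the general setting},\qquad \big(\theta,\tfrac1{2\theta},\theta\big)\ \text{ in the composite setting}.$$

They satisfy (3), and $\theta\le\beta$. Let $[\,\cdot\,]$ be $\sqrt\theta$ times the norm attached to these steps. Thus $[w]^2$ is $|w|^2$ in the first case and $|x|^2+2\theta^2|z|^2+|y|^2$ in the second.

Take $w$ near $w^*$, and let $\bar w\in S$ be nearest to it for $[\,\cdot\,]$. Put

$$D=[w-\bar w],\qquad \delta=\theta^2D,\qquad w'^j=U^{\ell^6+j}w.$$

We claim that, for $j\ge0$,

$$[\Delta w'^j]\le C\theta\delta,\qquad |w'^j-\bar w|\le CD,\qquad r(w'^0)\le C\delta. \tag{12}$$

The first bound is (7). The second is (6), except for the $z$-component in the composite setting. For that component, use $\bar z=A\bar x$ and

$$z'^j=Ax'^j-\Delta y'^j/\theta=Ax'^j+O(\delta). \tag{13}$$

By (7), the residual of $w'^0$ for the steps of $U$ is at most $C\sqrt\theta\,\delta$. All these steps are at least $\theta$, so that residual is at least $\sqrt\theta\,r(w'^0)$. This proves the third bound.

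Now let $w^i=T^iw'^0$. By (6) and (12), $|\Delta w^i|\le C\delta$. Let $v^i,p^i,\xi^i$ and $v'^j,p'^j,\xi'^j$ be given by Lemma 2 for the two orbits. Let $\bar p$ and $\bar p'$ be the values of $p$ and $p'$ on the constant orbit $\bar w$, and put

$$\pi^i=p^i-\bar p,\qquad \pi'^j=\theta(p'^j-\bar p').$$

Consider first the general setting, where $T=\mathsf J$ and $U=\mathsf G$. The extra term in $\pi'^j$ is $\theta^2B^tB(z'^j-\bar z)=O(\delta)$. Hence

$$\pi^i=w^i-\bar w+O(\delta),\quad \Delta\pi^i=O(\delta),\qquad \pi'^j=w'^j-\bar w+O(\delta),\quad \Delta\pi'^j=O(\theta\delta). \tag{14}$$

On both orbits, $v$ is within $O(\delta)$ of the current iterate and $\xi-v_x=O(\delta)$. With $u=\nabla h(\xi^i)-\nabla h(\xi'^j)$, inclusion (9), monotonicity and cocoercivity give

$$\langle\Delta\pi^i-\Delta\pi'^j/\theta,\ v^i-v'^j\rangle\le-\beta|u|^2+C\delta|u|\le C\delta^2. \tag{15}$$

Apply Lemma 3, with $C\delta$ in place of $\delta$, to $P_i=\pi^{i+1}$, $V_i=v^{i+1}-\bar w$, $P'_j=\pi'^j$ and $V'_j=v'^j-\bar w$. We get

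$$|w^{i+1}-w'^{\,\ell i}|\le C\delta\sqrt i\qquad(i\ge1). \tag{16}$$

In the composite setting, where $T=\mathsf G$ and $U=\mathsf J$, we first eliminate $z$. On either orbit, the second component of (9) says that $b:=y-\Delta p_z\in\partial g(z)$, that is, $z\in\partial g^*(b)$. The other components become

$$-\Delta(p_x+A^tp_z,\ p_y)\in\big(\partial f(v_x)+A^tb,\ \partial g^*(b)-Av_x\big)+(\nabla h(\xi),0).$$

The first term on the right is a monotone operator of $(v_x,b)$. For $\mathsf G$ we have $p_z=0$. For $\mathsf J$, (12) gives

$$\pi'_z=2\theta^2(z'-\bar z)+\theta\Delta y'=O(\delta),\qquad \Delta\pi'_z=O(\theta^2\delta),\qquad b'-y'=O(\theta\delta).$$

Replace $\pi$ by $(\pi_x+A^t\pi_z,\pi_y)$, $v$ by $(v_x,b)$, and the iterates and $\bar w$ by their $(x,y)$-components. Then (14) and (15) hold again. So (16) holds for the $(x,y)$-components.

In both settings, take $i=3mN$. Since $w'^0$ is near $w^*$, (10) and (12) give $d(w^{i+1})\le C(2^{-m}D+\sqrt{mN}\,\delta)$. Let $\tilde w\in S$ be nearest to $w^{i+1}$. By (16), and by (13) for the remaining component,

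$$[w'^{\,\ell i}-\tilde w]\le C\big(2^{-m}+\sqrt{mN}\,\ell^{-2}\big)D.$$

Choose an absolute $m$, and then $\ell=O(N^{1/4})$, so that the right side is at most $\epsilon_0D$. Then (8) holds for $U$ with $K=\ell^6+3mN\ell=O(N^{3/2})$. ◀

By (11) and the first part of this proof, the optimal halving times are finite exactly when $d$ is bounded by a multiple of $r$ near $w^*$. This holds whenever the graph of $\mathcal L$ is a finite union of polyhedra [11], as it is for the fused lasso.

## 5 Instances attaining the four bounds

Fix $\kappa\ge2$ and put $\varepsilon=1/(2\sqrt\kappa)$. In this section $c,C>0$ depend only on $\kappa$, and $N$ is a sufficiently large integer, depending on $\kappa$.

### 5.1 Two weakly coupled oscillators

A *cell* with data $a,b>0$ and $e\ge0$ is the instance with $x\in\mathbb R$, $z=(z',z'')$, $y=(y',y'')$ and

$$A=\begin{pmatrix}a\\e\end{pmatrix},\qquad B=-\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad f=h=0,\qquad g=\text{indicator of }\{z'=0\}.$$

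Its second row behaves like an inactive inequality constraint. A *pair* consists of two cells $(a_i,e_i,b_i)$, $i=1,2$, coupled by

$$h(x_1,x_2)=\frac{(x_1-x_2)^2}{2N}.$$

We always take $\beta=N/2$, $a_i\le1/2$ and

$$\begin{array}{lll}(e_1,b_1)=(\varepsilon,1),&(e_2,b_2)=(0,1)&\text{in the composite setting},\\ (e_1,b_1)=(\varepsilon/2,\varepsilon/2),&(e_2,b_2)=(\varepsilon,\varepsilon)&\text{in the general setting}.\end{array}$$

The *base cell* has data $(N^{-1/2},e_1,b_1)$. On any direct sum of the base cell and pairs, both maps are linear, $S=\{0\}$, $\|A\|^2\le1/2$ and $\|B\|=1$.

For either map, write $\phi=\sigma\tau$ and $\psi=\sigma\mu$, and define the *mass* of a cell by

$$\mathfrak m(\nu)=\frac1\phi+\frac{e^2(1-\chi\psi b^2)}{\psi b^2-\nu},\qquad 0\le\nu<\psi b^2.$$

The map $T$ will always have the steps $(1,c_T,1)$, which satisfy (3) and $\tau\le\beta$. Its masses $M_i=\mathfrak m_i(0)$ are as follows.

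| Setting | $T$ | $\alpha$ | $(M_1,M_2)$ |
|---|---|---|---|
| Composite | $\mathsf G$ | $3/2$ | $(1,1)$ |
| Composite | $\mathsf J$ | $2$ | $(1+2\varepsilon^2,\ 1)$ |
| General | $\mathsf G$ | $2$ | $(2-\varepsilon^2/4,\ 2-\varepsilon^2)$ |
| General | $\mathsf J$ | $3/2$ | $(3,3)$ |

We first show that $T$ is fast when the two frequencies $\omega_i=a_i/\sqrt{M_i}$ are separated. The proof uses a modified energy, as is customary in hypocoercivity [16].

▶ **Lemma 6.** *The estimate*

$$|T^kw|^2\le C\,\frac Nk\,|w|^2\qquad\text{for all $w$ and }k\ge1 \tag{17}$$

*holds on the base cell. It also holds, with $C$ depending on $\kappa$ and $c_0>0$, on every pair such that*

$$\min\{\omega_1,\ \omega_2,\ |\omega_1-\omega_2|\}\ge c_0/N. \tag{18}$$

**Proof.** On the base cell, $r(w)<\infty$ forces $z'=0$. Each of $ax$, $ex-bz''$, $by''$ and $ay'+ey''$ is then $O(r(w))$. So $|w|\le C\sqrt N\,r(w)$, and (7) gives (17).

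On a pair, let $w^k=T^kw$ and $\delta_k=|\Delta w^k|+|\Delta w^{k-1}|$ for $k\ge2$. By (7), $\sum\delta_k^2\le C|w|^2$. Denote the components of $v^k$ by $x_i,z'_i,z''_i,y'_i,y''_i$. Then $z'_i=0$, and (9) gives

$$-\Delta p_{x_i}=a_iy'_i+e_iy''_i+\partial_ih(\xi^k),\quad \Delta p_{z''_i}=b_iy''_i,\quad \Delta y'_i=a_ix_i,\quad \Delta y''_i=e_ix_i-b_iz''_i.$$

Since $\Delta p^k=O(\delta_k)$, we have $y''_i=O(\delta_k)$ and $z''_i=e_ix_i/b_i+O(\delta_k)$. Define vectors of $\mathbb R^4$ by

$$X^k=\big(\sqrt{M_i}\,x_i,\ y'_i\big)_{i=1,2},\qquad Y^k=\Big(\frac{p_{x_i}+(e_i/b_i)\,p_{z''_i}}{\sqrt{M_i}},\ y'_i\Big)_{i=1,2}.$$

The definitions of $p^k$ and $M_i$ give $Y^k=X^k+O(\delta_k)$. We also have $\Delta Y^k=O(\delta_k)$, $|w^k|\le C(|X^k|+\delta_k)$ and

$$\Delta Y^k=-\Big(\Omega+\frac{qq^t}N\Big)X^k+O\Big(\frac{\delta_k}N\Big),$$

where $\Omega=\bigoplus_{i}\begin{pmatrix}0&\omega_i\\-\omega_i&0\end{pmatrix}$ and $q=(M_1^{-1/2},0,-M_2^{-1/2},0)^t$.

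Choose an orthonormal basis of $\mathbb C^4$ in which $\Omega=\operatorname{diag}(\mathrm i\vartheta_l)$. The numbers $\vartheta_l$ are $\pm\omega_1,\pm\omega_2$, so they are at least $c_0/N$ apart. The coordinates of $q$ satisfy $1/6\le|q_l|^2\le1/2$. Define a Hermitian matrix $Z$ by

$$Z_{ll}=0,\qquad Z_{lj}=\frac{q_l\bar q_j}{\mathrm iN(\vartheta_l-\vartheta_j)}\quad(l\ne j).$$

Then $\|Z\|\le C$ and $N(Z\Omega-\Omega Z)=\operatorname{diag}(|q_l|^2)-qq^*$. For a small constant $\eta>0$, the matrix $Q=I+\eta Z$ is positive definite and

$$2N\operatorname{Re}X^*Q\Big(\Omega+\frac{qq^*}N\Big)X\ge(2-\eta)|q^*X|^2+\frac\eta6|X|^2-C\eta|X|\,|q^*X|\ge\frac\eta{12}|X|^2.$$

Thus $E_k=(Y^k)^*QY^k$ satisfies

$$E_k-E_{k-1}\le2\operatorname{Re}(Y^k)^*Q\Delta Y^k\le2\operatorname{Re}(X^k)^*Q\Delta Y^k+C\delta_k^2\le-\frac cN|X^k|^2+C\delta_k^2.$$

Since $E_k\ge0$ and $E_1\le C|w|^2$, summation gives $\sum_k|w^k|^2\le CN|w|^2$. By (6), $k|w^k|^2\le C\sum_{j\le k}|w^j|^2$, and (17) follows. ◀

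When the two cells resonate, they can instead oscillate together without activating $h$.

▶ **Lemma 7.** *Consider either map with any positive steps. If $0<\nu<\min\{1,\psi b^2\}$ and $a^2=\nu\,\mathfrak m(\nu)$, then*

$$t_\nu=1-\nu+\mathrm i\sqrt{\nu(1-\nu)}$$

*is an eigenvalue of the map on the cell. If both cells of a pair satisfy these conditions with the same $\nu$, then $t_\nu$ is an eigenvalue on the pair.*

**Proof.** The number $t=t_\nu$ satisfies

$$\frac{2t-1}{t-1}=\frac{1-t}\nu,\qquad \frac{(t-1)^2}{t^2}=-\frac\nu{1-\nu}.$$

Put $\zeta=\dfrac{\psi be(1-\chi\nu)}{\psi b^2-\nu}$ and $R=(a,\ e-b\zeta)^t$. Then

$$\phi A^tR=\nu,\qquad \psi b(1-\chi\nu)R_2=-\nu(1-\chi\psi b^2)\zeta,$$

where the first identity uses $a^2=\nu\,\mathfrak m(\nu)$.

For $\mathsf J$, take $x=1$, $z=(0,\zeta)$ and $y=\sigma tR/(t-1)$. Then $Ax+Bz=R$ and $y+\sigma R=\sigma R(1-t)/\nu$. The identities give $x^+=t$ and $z^+=tz$, whence $y^+=y+\sigma tR=ty$.

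For $\mathsf G$, take $x=1$, $z=(0,\zeta/t)$ and $y=\sigma R/(t-1)$. The second component of $z^+$ is

$$\frac\zeta t+\psi bR_2\frac t{t-1}+\psi b^2\zeta\,\frac{t-1}t=\frac\zeta t+\zeta\,\frac{t-1}t=\zeta.$$

So $z^+=tz$, $y^+=y+\sigma R=ty$, and $x^+=1-\tau(2t-1)A^ty=t$.

On a pair with $h$ removed, these eigenvectors span a complex plane. That plane contains a nonzero vector satisfying the linear condition $\xi_1=\xi_2$. For this vector $\nabla h(\xi)=0$, so it remains an eigenvector when $h$ is restored. ◀

Inertia and relaxation cannot remove such a mode. Let $U_\rho=(1-\rho)I+\rho U$. The matrix of the recursion (2) for $U$ is

$$W=\begin{pmatrix}(1+\lambda)U_\rho&-\lambda U_\rho\\I&0\end{pmatrix}.$$

Its eigenvalues are the roots of

$$\zeta^2=(1-\rho+\rho t)\big((1+\lambda)\zeta-\lambda\big), \tag{19}$$

as $t$ ranges over the eigenvalues of $U$.

▶ **Lemma 8.** *Let $0<\rho\le\kappa$ and $0\le\lambda\le1$. If $\nu>0$ is small enough, depending only on $\kappa$, then (19) with $t=t_\nu$ has a root of modulus at least $1-C\nu$.*

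The proof is in the Appendix.

### 5.2 One instance for all tunings

▶ **Proposition 9 (Lower bounds).** *Fix a setting, a choice of $\{T,U\}=\{\mathsf G,\mathsf J\}$, and $\kappa\ge2$. For every sufficiently large $N$ there is an instance of that setting, of dimension polynomial in $N$, in which $f=0$, $g$ is the indicator of a subspace, $h$ is quadratic and $S=\{0\}$, with the following properties.*

*(a) An admissible plain iteration of $T$ has halving time at most $CN$.*

*(b) For every tuning of $U$ in that setting such that*

$$\sigma\tau\|A\|^2\le\kappa,\quad \sigma\mu\|B\|^2\le\kappa,\quad \tau\le\kappa\beta,\quad 0<\rho\le\kappa,\quad 0\le\lambda\le1, \tag{20}$$

*there is a starting point $w^{-1}=w^0$ for which $\limsup_k|w^k|^{1/k}\ge1-CN^{-\alpha}$.*

*In particular, $N_U\ge cN^\alpha\ge c'N_T^\alpha$. The constants depend only on $\kappa$.*

**Proof.** Put $\nu=N^{-\alpha}$. The instance will be the direct sum of the base cell and finitely many pairs. It will have $\|A\|\ge\varepsilon/2$, $\|B\|=1$ and $\beta=N/2$. It therefore suffices to treat the set $\Pi$ of tunings of $U$, in the given setting, with

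$$\phi\le4\kappa/\varepsilon^2,\quad \psi\le\kappa,\quad \tau/N\le\kappa/2,\quad 0<\rho\le\kappa,\quad 0\le\lambda\le1.$$

The masses for $U$ are

$$\begin{array}{ll}\mathfrak m_1(\nu)=\mathfrak m_2(\nu)=\dfrac1\phi&\text{(composite, }U=\mathsf G,\ \psi=1),\\[2mm] \mathfrak m_1(\nu)=\dfrac1\phi+\dfrac{\varepsilon^2}{1/2-\nu},\quad \mathfrak m_2(\nu)=\dfrac1\phi&\text{(composite, }U=\mathsf J,\ \psi=1/2),\\[2mm] \mathfrak m_i(\nu)=\dfrac1\phi+\dfrac{1-\chi\psi b_i^2}{\psi-\nu/b_i^2}&\text{(general, where }\psi b_i^2\le1/4).\end{array}$$

They are nondecreasing functions of their argument. With $s=\min\{\phi,\psi\}\le\kappa$, they satisfy $c/s\le\mathfrak m_i(0)\le C/s$.

*Step 1: tunings with $s\le N\nu$ are slow on the base cell.* The number $\nu_1=1/(N\mathfrak m_1(0))$ is at most $Cs/N$, so it is less than $\min\{1,\psi b_1^2\}$ for large $N$. Since $\nu_1\mathfrak m_1(\nu_1)\ge1/N$, there is $\nu_0\in(0,\nu_1]$ with $\nu_0\mathfrak m_1(\nu_0)=1/N$. We have $\nu_0\le C\nu$. By Lemmas 7 and 8, the spectral radius of $W$ on the base cell is at least $1-C\nu$.

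*Step 2: each tuning with $s>N\nu$ is slow on a pair on which $T$ is fast.* Here $\nu/\psi<1/N$, so $\nu<\psi b_i^2$ and $\mathfrak m_i(\nu)=\mathfrak m_i(0)(1+O(1/N))$. Define the pair by

$$a_i=\sqrt{\nu\,\mathfrak m_i(\nu)},\qquad\text{so that}\qquad \frac cN\le c\sqrt\nu\le a_i\le\frac C{\sqrt N}.$$

By Lemmas 7 and 8, the spectral radius of $W$ on this pair is at least $1-C\nu$. We now check (18) with $c_0$ depending only on $\kappa$. The bounds $\omega_i\ge c/N$ are immediate.

If $\alpha=2$, then $\mathfrak m_1(0)=\mathfrak m_2(0)$, so $a_1/a_2=1+O(1/N)$. The table gives $M_1\ne M_2$. Hence $|\omega_1-\omega_2|\ge ca_2\ge c/N$.

If $\alpha=3/2$, then $M_1=M_2$, and we claim that $\mathfrak m_1(\nu)-\mathfrak m_2(\nu)\ge c$. In the composite setting this difference is at least $2\varepsilon^2$. In the general setting $\chi=1$ and $b_1<b_2$, so

$$\mathfrak m_1(\nu)-\mathfrak m_2(\nu)\ge\frac{(1-\psi b_1^2)-(1-\psi b_2^2)}{\psi-\nu/b_2^2}\ge b_2^2-b_1^2.$$

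It follows that

$$\omega_1-\omega_2\ge\frac{c\,\nu}{a_1+a_2}\ge c\,\nu\sqrt N=\frac cN.$$

*Step 3: finitely many pairs suffice.* Give the tunings in $\Pi$ the coordinates $(\sqrt\phi,\sqrt\psi,\tau/N,\lambda,\rho)$. They range over a subset of $\mathbb R^5$ bounded in terms of $\kappa$. On a fixed pair, after normalizing the steps, $W$ is a $20\times20$ matrix. Its entries are polynomials in these coordinates, with degrees and coefficients bounded independently of the pair and of $N$. So $W$ is uniformly bounded and uniformly Lipschitz.

By Elsner's theorem [5], for $n\times n$ matrices $W,W'$, each eigenvalue of $W$ lies within

$$(\|W\|+\|W'\|)^{1-1/n}\,\|W-W'\|^{1/n}$$

of an eigenvalue of $W'$, where $\|\cdot\|$ is the spectral norm. Moving the tuning by $\nu^{20}$ thus changes the spectral radius on a pair by at most $C\nu$.

Take a maximal $\nu^{20}$-separated subset of the tunings of Step 2. It has $O(\nu^{-100})$ elements. Let the instance be the direct sum of their pairs and the base cell. For every tuning in $\Pi$, the spectral radius of $W$ on this instance is at least $1-C\nu$. Estimate (17) passes to the direct sum, and with (8) it proves (a).

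*Step 4: the slow mode is excited when $w^{-1}=w^0$.* Let $\zeta_1$ be an eigenvalue of $W$ of maximal modulus. It solves (19) for some eigenvalue $t$ of $U$; let $\zeta_2$ be the other root. Since $S=\{0\}$, we have $t\ne1$, and hence $\zeta_2\ne1$. Starting from an eigenvector $w^{-1}=w^0$ of $U$ for $t$, we get

$$w^k-\zeta_2w^{k-1}=\zeta_1^k(1-\zeta_2)w^0.$$

So $\limsup|w^k|^{1/k}\ge|\zeta_1|$, and the same holds for the real or the imaginary part of this orbit. This proves (b).

Finally, admissible tunings satisfy (20), and by linearity the starting point may be taken arbitrarily small. Any halving time $K$ of such a tuning of $U$ therefore satisfies $2^{-1/K}\ge1-C\nu$, which gives $K\ge cN^\alpha$. ◀

▶ **Remark 10.** In the composite setting with $U=\mathsf G$, the single pair $a_1=a_2=1/N$ suffices, so that $x\in\mathbb R^2$. It satisfies (18) for $T=\mathsf J$, and Lemma 7 applies with $\nu=\phi/N^2$ to every tuning of $\mathsf G$ in (20). On this instance the plain parallel method has halving time $O(N)$, while every halving time of *IRPD3O, Form II* in the region (20) is at least $cN^2$.

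## 6 Conclusions

With constant scalar parameters, neither version of the inertial-relaxed splitting is within a constant factor of the other on all problems. After optimal tuning, the worst-case loss is exactly the power $3/2$ in one direction and the power $2$ in the other. The direction depends on the setting. For the parallel variant of *PD3O*, an iteration count $N$ can become $N^{3/2}$, and no bounded enlargement (20) of the parameter region avoids this.

The examples rely on resonance, and we make no claim that they are typical. In three of the four cases our bound on their dimension is a polynomial of very high degree, and the exponents in fixed dimension remain open. We have not treated Form I, scaling matrices adapted to the instance, or parameters that vary with the iteration.

## Appendix

**Proof of Lemma 3.** The hypotheses give $\langle\Delta P_i-\Delta P'_j/\theta,\ P_i-P'_j\rangle\le5\delta^2$. For a double sequence $E$, write

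$$(\mathcal DE)_{ij}=E_{ij}-E_{i-1,j}+\frac{E_{ij}-E_{i,j-1}}\theta.$$

For $E_{ij}=|P_i-P'_j|^2$, convexity of the squared seminorm gives

$$(\mathcal DE)_{ij}\le2\langle\Delta P_i-\Delta P'_j/\theta,\ P_i-P'_j\rangle\le10\delta^2.$$

The claimed bound $\Phi_{ij}=10\delta^2((i-\theta j)^2+4i+1)$ satisfies $(\mathcal D\Phi)_{ij}=10\delta^2(3-\theta)\ge10\delta^2$. On the boundary, $E_{i0}\le\delta^2(1+i)^2\le\Phi_{i0}$ and $E_{0j}\le\delta^2(1+\theta j)^2\le\Phi_{0j}$. Since

$$(1+\theta)(E-\Phi)_{ij}\le\theta(E-\Phi)_{i-1,j}+(E-\Phi)_{i,j-1},$$

induction on $i+j$ gives $E\le\Phi$. ◀

**Proof of Lemma 8.** Put $\omega=\sqrt{\nu/(1-\nu)}$ and $\gamma=(1-\rho+\rho t_\nu)^{-1}-1$. Since $1/(1-t_\nu)=1+\mathrm i/\omega$, we have $1/\gamma=(1+\mathrm i/\omega)/\rho-1$. Hence

$$\operatorname{Im}\gamma\ne0,\qquad \operatorname{Re}\gamma\le\omega|\operatorname{Im}\gamma|,\qquad |\gamma|\le\kappa\omega.$$

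The substitution $\zeta=1/(1+u)$ turns (19) into $\gamma=u(1-\lambda-\lambda u)$. Choose a solution with $\Gamma:=1-\lambda-2\lambda\operatorname{Re}u\ge0$. This is automatic for $\lambda=0$, and possible for $\lambda>0$ because the two solutions sum to $(1-\lambda)/\lambda$. Then $|1-\lambda-\lambda u|\ge\max\{\lambda|u|,(1-\lambda)/2\}$, so

$$\lambda|u|^2\le\kappa\omega,\qquad (1-\lambda)|u|\le2\kappa\omega.$$

In particular $|u|\le1/4$ for small $\nu$, uniformly in $\lambda$, and $\zeta$ is well defined.

We can also write $\gamma=\Gamma u+\lambda|u|^2$. Thus $\Gamma>0$ and $\operatorname{Re}u+\lambda|u|^2/\Gamma\le\omega|u|$, which gives

$$|1+u|^2\le1+2\omega|u|+\Big(1-\frac{2\lambda}\Gamma\Big)|u|^2.$$

If $\lambda\le3/4$, then $|u|\le8\kappa\omega$ and the right side is at most $1+C\omega^2$. If $\lambda>3/4$, then $\Gamma\le3/4<\lambda$ and the right side is at most $1+2\omega|u|-|u|^2\le1+\omega^2$. In both cases $|\zeta|\ge1-C\nu$. ◀

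## References

1. M. M. Alves, J. Eckstein, M. Geremia, and J. G. Melo. Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms. *Comput. Optim. Appl.*, 75:389–422, 2020.
2. M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 93:265–298, 1971.
3. S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.
4. W. Deng, M.-J. Lai, Z. Peng, and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.*, 71:712–736, 2017.
5. L. Elsner. An optimal bound for the spectral variation of two matrices. *Linear Algebra Appl.*, 71:77–80, 1985.
6. B. He, F. Ma, and X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.*, 75:361–388, 2020.
7. Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 27:640–665, 1975.
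8. Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.
9. D. R. Luke, M. Teboulle, and N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Program.*, 180:1–31, 2020.
10. E. Oré, P. Mahey, and E. Ocaña. Inertial-relaxed splitting for composite monotone inclusions. *Open J. Math. Optim.*, 4, article no. 3, 2023.
11. S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.*, 14:206–214, 1981.
12. R. Shefi and M. Teboulle. Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization. *SIAM J. Optim.*, 24:269–297, 2014.
13. P. Stein and R. L. Rosenberg. On the solution of linear simultaneous equations by iteration. *J. London Math. Soc.*, 23:111–118, 1948.
14. R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.
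15. D. Tang and T. Zhang. On the duality gap convergence of ADMM methods. arXiv:1508.03702, 2015.
16. C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202(950), 2009.
17. G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.
18. P. Xiao, Z. Xiao, and R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366, 2019.
19. M. Yan. A new primal-dual algorithm for minimizing the sum of three functions with a linear operator. *J. Sci. Comput.*, 76:1698–1717, 2018.
20. D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76:92–111, 1954.
21. G. Zhang and Y. Yu. Convergence of gradient methods on bilinear zero-sum games. arXiv:1908.05699, 2019.
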